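# Minimum computational cost for determining an approximate global minimum of a cost function with many interaction orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian cost function of $N$ binary variables is specified by the variance assigned to each interaction order. Selection and crossover has been estimated to find an approximate global minimum of such a function with about $\lambda^N$ evaluations. This work asks for the smallest $\lambda$ that any algorithm can achieve. It is determined for every limiting variance profile in which orders at bounded distance from $0$ or $N$ are negligible. There are about $2^{h(\kappa)N}$ terms of order $\kappa N$, where $h$ is the binary entropy. It is proved that $\log_2\lambda$ is the least number $c$ such that the orders with $h(\kappa)>c$ carry at most a fraction $c$ of the variance. Consequently, optimizing the cost function can be exponentially cheaper than learning it. When the variance is concentrated near one order $\kappa N$, the exact exponent is also obtained for every intermediate quality of solution. In that case it is optimal to learn from mutants of a single state, and restricting the search to the offspring of two fixed parents is strictly more costly unless $\kappa=1/2$. The lower bounds hold for all adaptive algorithms, including genetic algorithms with any number of parents and generations.

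## 1 Introduction

Evolutionary search judges a candidate by trying it. When trials are the scarce resource, a strategy is measured by how often it evaluates the cost function. The natural benchmark is then the least number of evaluations that any strategy needs, known as the black-box complexity [1].

Isomura [2] studied selection and crossover on Gaussian polynomials of $N$ binary variables in which every order up to $N$ has its own variance. Using Gaussian approximations and independence assumptions, that work estimated that about $\lambda^N$ evaluations give an approximate global minimum, with $\lambda<2$ depending on the variances. This raises a question: how small can $\lambda$ be for a given variance profile?

The two extremes are understood. A polynomial of bounded order can be recovered from polynomially many evaluations, with tight bounds given in [3], and the remaining difficulty is running time [4]. If all costs are independent, as in the random energy model [5], evaluations say nothing about untried states. Between these extremes, Addario-Berry and Maillard [6] located the change from linear to exponential query cost for Gaussian costs indexed by a tree. Lower bounds for kernel-based optimization such as [7] concern fixed dimension. Brandenberger, Doron-Arad and Mossel [8] computed the optimal gain over random sampling in a one-dimensional Gaussian model of genetic operators. To our knowledge, the optimal exponent for the class in [2] has not been determined.

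This work determines it. Let $\nu$ be the limiting distribution of the variance over the relative order $\kappa\in[0,1]$. Under the assumptions of Section 2.1, Theorem 4 gives

$$\log_2\lambda=\min\big\{c\ge0:\ \nu\{\kappa:h(\kappa)>c\}\le c\big\}.$$

This is the rule that defines the h-index of a citation record. Theorem 5 gives the whole trade-off between cost and quality when $\nu$ is a point mass.

## 2 Methods

### 2.1 System and cost function

States belong to $X=\{-1,1\}^N$, and $d(x,y)$ is the Hamming distance. Logarithms and entropies are in base 2, except for $\ln$. With $x_S=\prod_{i\in S}x_i$, the cost function is

$$F(x)=\sum_{S\subseteq\{1,\dots,N\}}a_Sx_S,\qquad a_S\sim\mathcal N[0,\sigma_{|S|}^2]\ \text{independently}.\tag{1}$$

Order $\alpha$ carries variance $w_\alpha=\binom N\alpha\sigma_\alpha^2$, and we normalize $\sum_\alpha w_\alpha=1$. The variances may depend on $N$. Two assumptions are made as $N\to\infty$.

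- **(A1)** The measure $\sum_\alpha w_\alpha\delta_{\alpha/N}$ converges weakly to a measure $\nu$ on $[0,1]$, called the *spectrum*.
- **(A2)** For every fixed $k$, the orders with $\min(\alpha,N-\alpha)\le k$ have total variance tending to zero.

The spectrum may have an atom at $0$, arising for example from orders near $\log N$.

A *part* of $F$ is the sum of the terms whose orders lie in a given set. Its variance is the same at every state, and parts with disjoint orders are independent. The normalized covariance of order $\alpha$ is

$$\Gamma_\alpha(x,y)=\binom N\alpha^{-1}\sum_{|S|=\alpha}x_Sy_S .$$

Assumption (A2) implies that, for every $\delta>0$ and every part $Y$,

$$\max\big\{|\mathrm{Cov}[Y(x),Y(y)]|:\ \delta N\le d(x,y)\le(1-\delta)N\big\}\to0.\tag{2}$$

See Supplementary Methods S1 for the proof. Thus (A2) gives a weak form of the near independence of costs assumed in [2].

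### 2.2 Approximate global minimum and computational cost

Put $L_s=\sqrt{2sN\ln2}$. A centered Gaussian variable of variance at most $1$ lies below $-L_s$ with probability at most $2^{-sN}$. The best of $2^{sN}$ independent standard samples is $-L_s+o(\sqrt N)$. "With high probability" will mean with probability tending to $1$.

We first count low states in a prescribed set. Let $Y$ be a part whose variance tends to $v$, and let $0\le t\le b\le1$. Let $\Omega$ be a nonempty set of at least $2^{bN-o(N)}$ states. Fix a small $\delta>0$.

If $v=0$ or $t=0$, each state satisfies $Y(x)\le\delta\sqrt N$ with high probability. By Markov's inequality, so do half of the states of $\Omega$.

Otherwise, greedily choose at least $|\Omega|2^{-h(\delta)N-1}$ states of $\Omega$ whose mutual distances lie in $[\delta N,(1-\delta)N]$. Divide them into groups of size $\lceil2^{(t-2h(\delta))N}\rceil$. For large $N$ there are at least $2\cdot2^{(b-t)N}$ full groups.

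By (2), correlations within a group are at most some $\epsilon_N\to0$. Slepian's inequality [9] says that, at equal variances, increasing the correlations of a centered Gaussian vector stochastically increases its minimum. We compare with $\sqrt{\epsilon_N}Z_0+\sqrt{1-\epsilon_N}Z_j$, where the $Z_j$ are independent standard Gaussians. Each group therefore has minimum at most $-\sqrt v\,L_{t-2h(\delta)}+\delta\sqrt N$ with high probability. By Markov's inequality, half of the groups do so simultaneously. Letting $\delta\to0$ slowly proves the following.

**Theorem 1: low states in a prescribed set.** *With $Y,v,t,b,\Omega$ as above, with high probability at least $2^{(b-t)N-o(N)}$ states of $\Omega$, and at least one, satisfy $Y(x)\le-\sqrt v\,L_t+o(\sqrt N)$. The error terms are deterministic and depend on $\Omega$ only through the bound on its size.*

Together with a union bound, this gives $\min F=-L_1+o(\sqrt N)$ with high probability, the value used in [2].

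An *algorithm* knows the variances and evaluates $F$ exactly at $M$ states. It may choose them randomly and adaptively, with unlimited computation between evaluations. It returns one evaluated state $\hat x$.

We say that *level $s$ is attainable with exponent $c$* if, for every $\varepsilon>0$, some algorithm with $M\le2^{(c+\varepsilon)N}$ achieves $F(\hat x)\le-L_s+\varepsilon\sqrt N$ with high probability. Let $c(s)$ be the least such $c\ge0$. Level $1$ corresponds to an approximate global minimum, so the optimal base is $\lambda=2^{c(1)}$.

### 2.3 Limit on the benefit of adaptive evaluation

The lower bounds rest on counting the states whose costs an algorithm can predict. Let $Y(x)=\langle g,\psi(x)\rangle$, where $g$ is a standard Gaussian vector and the $\psi(x)$ are unit vectors. Write $P_V$ for the orthogonal projection onto $V$. For a fixed set $C\subseteq X$ and $0<\theta<1$, define

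$$n_\theta(C)=\max_{\dim V\le M}\#\{x\in C:\|P_V\psi(x)\|^2>\theta\}.\tag{3}$$

Consider an algorithm that evaluates $Y$, and fix its internal randomness. Let $V_j$ be the span of the vectors $\psi$ at its first $j$ states, and put $P_j=P_{V_j}$. Let $e_j$ be the Gram–Schmidt unit vector added at step $j$, or zero if the span does not grow. Both $V_j$ and $e_j$ are determined by the first $j-1$ answers. By induction, the first $j$ answers determine $P_jg$, and conditionally on them $(I-P_j)g$ is standard Gaussian on $V_j^\perp$.

For each $x$, let $j(x)$ be the first $j\le M$ with $\|P_j\psi(x)\|^2>\theta$, or $\infty$ if there is none. The events $\{j(x)=j\}$ and $\{j(x)>j\}$ are determined by the first $j-1$ answers. Hence

$$U(x)=\sum_{j\le M}\mathbf 1\{j(x)>j\}\,\langle e_j,\psi(x)\rangle\langle g,e_j\rangle$$

has conditionally centered Gaussian increments whose conditional variances sum to at most $\theta$. It follows that $\mathrm E\,e^{zU(x)}\le e^{z^2\theta/2}$ for all real $z$. A union bound gives $U(x)>-\sqrt\theta L_2$ for all $x$, except with probability $2^{-N}$.

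On $\{j(x)=j\}$ we have $Y(x)-U(x)=\langle g,(I-P_{j-1})\psi(x)\rangle$. Given the first $j-1$ answers, this is centered Gaussian with variance at most $1$. Thus, for $r\ge0$,

$$\mathrm{Prob}[j(x)<\infty,\ Y(x)-U(x)\le-L_r]\le2^{-rN}\,\mathrm{Prob}[j(x)<\infty].$$

At most $n_\theta(C)$ states of $C$ have $j(x)<\infty$, and $j(\hat x)<\infty$ because $\hat x$ is evaluated. Summing over $C$ proves the following.

**Theorem 2: bound on adaptive search.** *Every algorithm that evaluates $Y$ at $M$ states satisfies, for $r\ge0$,*

$$\mathrm{Prob}\big[\hat x\in C,\ Y(\hat x)\le-L_r-\sqrt\theta L_2\big]\le2^{-N}+2^{-rN}n_\theta(C).$$

## 3 Theory on the minimum computational cost

The exponents are expressed through $q(z)=4z(1-z)$ and the continuous function

$$J(\kappa,p)=h(\tau),\qquad\text{where }\tau\in[0,\tfrac12]\text{ solves }q(\tau)=q(\kappa)\,q(p).\tag{4}$$

In particular, $J(\kappa,1/2)=h(\kappa)$. We also use

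$$(1-2\kappa)^{d(x,y)}=\sum_\beta b_\beta\,\Gamma_\beta(x,y),\qquad b_\beta=\binom N\beta\kappa^\beta(1-\kappa)^{N-\beta}.\tag{5}$$

When $\kappa=\alpha/N$, the weight $b_\alpha$ is the largest, so $b_\alpha\ge1/(N+1)$.

### 3.1 Selection guided by a learned part

Here we construct an algorithm with two stages. It learns one part of $F$ from random mutants, and then evaluates the states that this part ranks best. The first stage adapts the low-degree algorithm of Linial, Mansour and Nisan [10].

Fix $p\in(0,1/2]$ and $c\in[0,1]$, and put

$$s=h(p),\qquad u=\nu\{\kappa:J(\kappa,p)>c\},\qquad t=\min(c,us).\tag{6}$$

The target is level $\big(\sqrt{(1-u)(s-t)}+\sqrt{ut}\big)^2$. If $u=1$, this is $t$, and by Theorem 1 it suffices to evaluate any $\lceil2^{tN}\rceil$ states. Assume $u<1$.

Given $\varepsilon>0$, choose $c'\in(c,c+\varepsilon/2)$ with $\nu\{J(\cdot,p)=c'\}=0$. Taking $c'$ close to $c$ makes $u'=\nu\{J(\cdot,p)>c'\}\le u$ as close to $u$ as desired. Let $G$ be the part with $J(\alpha/N,p)\le c'$, and put $R=F-G$. Their variances tend to $1-u'$ and $u'$.

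**Choice of a basis.** Let $\mu$ be the distribution of mutants of $(1,\dots,1)$ in which each coordinate flips independently with probability $p$. We regard covariances as operators on $L^2(\mu)$.

For one coordinate, the kernel (5) has trace $1$ and determinant $p(1-p)q(\kappa)=\tau(1-\tau)$. For $N$ coordinates, its eigenvalues are therefore $\tau^j(1-\tau)^{N-j}$, with multiplicities $\binom Nj$. Call the corresponding eigenfunctions *typical* if $|j-\tau N|\le N^{2/3}$. Uniformly in $\kappa$, the following hold.

- The atypical eigenvalues sum to at most $2e^{-2N^{1/3}}$, by Hoeffding's inequality.
- There are at most $2^{J(\kappa,p)N+o(N)}$ typical eigenfunctions.
- If $J(\kappa,p)\ge c'$, each typical eigenvalue is at most $2^{-J(\kappa,p)N+o(N)}$.

Let $\Pi$ project onto the span of the typical eigenfunctions for all $\kappa=\alpha/N$ with $J(\kappa,p)\le c'$. Its rank is $D\le2^{c'N+o(N)}$.

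By (5), the operator $\Gamma_\alpha$ is at most $N+1$ times the operator with $\kappa=\alpha/N$. Hence $\mathrm{tr}((I-\Pi)\Gamma_\alpha)\to0$ uniformly over the orders in $G$. For any fixed $\delta>0$ and all orders with $J(\alpha/N,p)>c'+\delta$,

$$\mathrm{tr}(\Pi\Gamma_\alpha)\le(N+1)\big(D\,2^{-(c'+\delta)N+o(N)}+2e^{-2N^{1/3}}\big)\to0.$$

The remaining orders have limiting variance at most $\nu\{c'\le J(\cdot,p)\le c'+\delta\}$, which vanishes with $\delta$. Therefore

$$\mathrm E\|\Pi F-G\|_{L^2(\mu)}^2=\sum_{\alpha\text{ in }G}w_\alpha\mathrm{tr}((I-\Pi)\Gamma_\alpha)+\sum_{\alpha\text{ in }R}w_\alpha\mathrm{tr}(\Pi\Gamma_\alpha)\to0.\tag{7}$$

**First stage.** Evaluate $m=\lfloor2^{(c+\varepsilon)N}/2\rfloor$ independent mutants $y^{(1)},\dots,y^{(m)}$. With an orthonormal basis $\chi_1,\dots,\chi_D$ of the range of $\Pi$, set

$$\hat G(x)=\sum_{i=1}^D\chi_i(x)\,\frac1m\sum_{j=1}^mF(y^{(j)})\chi_i(y^{(j)}).$$

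Given $F$, each coefficient is unbiased. Its mean square error, averaged over $F$, is at most $1/m$, because $\mathrm EF(y)^2=1$ for every $y$. Thus $\mathrm E\|\hat G-\Pi F\|^2\le D/m\to0$.

By (7), we may fix the mutants so that $\mathrm E\|\hat G-G\|^2\le\epsilon_N^2$ for some positive $\epsilon_N\to0$. Each $\hat G(x)-G(x)$ is then centered Gaussian, with a variance known in advance.

Let $\Omega$ consist of the states where this variance is at most $\epsilon_N$ and the number of flips is within $N^{2/3}$ of $pN$. Markov's and Hoeffding's inequalities give $\mu(\Omega)\to1$, so $|\Omega|=2^{sN+o(N)}$. A union bound gives, with high probability,

$$\max_\Omega|\hat G-G|\le\sqrt{\epsilon_N}L_2=o(\sqrt N).\tag{8}$$

**Second stage.** Evaluate the $m$ states of $\Omega$ with the smallest $\hat G$, or all of $\Omega$ if it is smaller. Return the best one.

By Theorem 1, with high probability the set

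$$C_0=\{x\in\Omega:\ G(x)\le-\sqrt{1-u'}\,L_{s-t}+o(\sqrt N)\}$$

is nonempty and has at least $2^{tN-o(N)}$ elements, for a suitable deterministic error term. By (8), any state ranked ahead of a member of $C_0$ satisfies the same inequality with a larger $o(\sqrt N)$ term. Since $u'<1$, the expected number of states satisfying that inequality is at most $2^{tN+o(N)}=o(m)$. Hence all of $C_0$ is evaluated with high probability.

The set $C_0$ depends only on $G$, which is independent of $R$. Theorem 1, applied conditionally on $G$, gives a member with $R(x)\le-\sqrt{u'}L_t+o(\sqrt N)$. Therefore

$$F(\hat x)\le-\sqrt{1-u'}\,L_{s-t}-\sqrt{u'}L_t+o(\sqrt N).$$

Taking $u'$ close to $u$ proves the following.

**Theorem 3: attainable levels.** *For every spectrum and every $p,c$, with $s,u,t$ given by (6), the level $\big(\sqrt{(1-u)(s-t)}+\sqrt{ut}\big)^2$ is attainable with exponent $c$. In particular, level $s$ is attainable if $us\le c$.*

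### 3.2 Computational cost of an approximate global minimum

Define

$$c_*=\min\big\{c\ge0:\ \nu\{h>c\}\le c\big\}.\tag{9}$$

The minimum exists because $\nu\{h>c\}$ is nonincreasing and right-continuous in $c$. Theorem 3 with $p=1/2$ gives $c(1)\le c_*$.

We now prove the converse. An algorithm might use the learned part to identify candidates, and then arrange its evaluations to predict many candidates at once. We show that the candidates are too evenly spread for this to work. The estimate is related to the random coding argument for pure quantum states in [11].

Let $M\le2^{cN}$ with $0\le c<c_*$. By right-continuity, we can choose $c'>c$ with

$$\nu\{h=c'\}=0,\qquad u=\nu\{h>c'\}>c.$$

Let $R$ be the part with $h(\alpha/N)>c'$, and let $u_N\to u$ be its variance. Reveal $G=F-R$ to the algorithm for free. Evaluating $F$ is then equivalent to evaluating

$$R(x)/\sqrt{u_N}=\langle g,\psi(x)\rangle,\qquad\psi(x)=u_N^{-1/2}\big(\sigma_{|S|}x_S\big)_{S\text{ in }R},$$

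where $g$ is independent of $G$.

Since $\binom N\alpha\ge2^{h(\alpha/N)N}/(N+1)$, every order in $R$ has $\sigma_\alpha^2\le(N+1)2^{-c'N}$. Parseval's identity gives, for every $x$,

$$\sum_{y\in X}\langle\psi(x),\psi(y)\rangle^2=\frac{2^N}{u_N^2}\sum_{S\text{ in }R}\sigma_{|S|}^4\le\frac{N+1}{u_N}\,2^{(1-c')N}.\tag{10}$$

Fix a small $\delta>0$. Below, $\iota$ denotes a positive quantity that is independent of $N$ and tends to zero with $\delta$. Its value may change between occurrences, and inequalities are asserted for large $N$.

**Location of the good states.** The variable $W(x)=G(x)-(1-u_N)F(x)$ is uncorrelated with $F(x)$, and hence independent of it. Its variance is $u_N(1-u_N)\le1/4$. The probability that some state has both $F(x)\le-L_{1-\delta}$ and $|W(x)|>L_\delta$ is therefore at most

$$2^N\cdot2^{-(1-\delta)N}\cdot2\cdot2^{-4\delta N}=2^{1-3\delta N}.$$

We have $G=(1-u_N)F+W$ and $R=u_NF-W$. Outside the event just bounded, every state with $F(x)\le-L_{1-\delta}$ thus belongs to

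$$C=\{x:\ G(x)\le-(1-u_N)L_{1-\delta}+L_\delta\}$$

and satisfies

$$R(x)/\sqrt{u_N}\le-L_{u-\iota}-\sqrt\delta L_2.\tag{11}$$

**Spread of the candidates.** Gaussian tail bounds give

$$\mathrm{Prob}[x\in C]\le2^{-(1-u-\iota)N},\qquad\mathrm{Prob}[x,y\in C]\le2^{-2(1-u-\iota)N},\tag{12}$$

the second whenever $\delta N\le d(x,y)\le(1-\delta)N$. For the second bound, apply the tail estimate to $G(x)+G(y)$, whose variance tends to $2(1-u)$ by (2). If $u=1$, both bounds are trivial.

Let $B=\sum_{x\in C}\psi(x)\psi(x)^{\mathsf T}$, so that $\mathrm{tr}B^2=\sum_{x,y\in C}\langle\psi(x),\psi(y)\rangle^2$. For each $x$, at most $2^{1+h(\delta)N}$ states lie outside the distance range above. For those pairs we use the first bound in (12) and $|\langle\psi(x),\psi(y)\rangle|\le1$. For all other pairs we use the second bound and (10). This yields

$$\mathrm E\,\mathrm{tr}B^2\le2^{(u+\iota)N}+2^{(2u-c'+\iota)N}.$$

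For every $V$ of dimension at most $M$, the Cauchy–Schwarz inequality gives

$$\sum_{x\in C}\|P_V\psi(x)\|^2=\mathrm{tr}(P_VB)\le\sqrt{M\,\mathrm{tr}B^2}.$$

This holds even when $V$ is chosen with full knowledge of $G$. Consequently,

$$\mathrm E\,n_\delta(C)\le\delta^{-1}\sqrt{M\,\mathrm E\,\mathrm{tr}B^2}\le2^{(u-\Delta+\iota)N},\qquad\Delta=\tfrac12\min(u-c,\ c'-c)>0.$$

**Conclusion.** Apply Theorem 2 conditionally on $G$, with $\theta=\delta$ and with $r=u-\iota$ as in (11). Averaging over $G$ gives

$$\mathrm{Prob}[F(\hat x)\le-L_{1-\delta}]\le2^{1-3\delta N}+2^{-N}+2^{-(\Delta-\iota)N}.$$

Because $\Delta$ does not depend on $\delta$, the right side is exponentially small when $\delta$ is small enough. We have proved the main result.

**Theorem 4: minimum computational cost of an approximate global minimum.** *Under (A1) and (A2), the optimal base is*

$$\lambda=2^{c_*},\qquad c_*=\min\big\{c\ge0:\ \nu\{\kappa:h(\kappa)>c\}\le c\big\}.$$

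*For $c>c_*$, an algorithm with $2^{cN}$ evaluations comes within any fixed multiple of $\sqrt N$ of $\min F$ with high probability. For $0\le c<c_*$, there is $\delta>0$ such that, for large $N$, every algorithm with at most $2^{cN}$ evaluations achieves $F(\hat x)\le-L_{1-\delta}$ with probability at most $2^{-\delta N}$.*

### 3.3 Computational cost of every level for a single scale

Suppose now that $\nu=\delta_\kappa$ with $0<\kappa<1$. Fix $s=h(p)$ with $p\in(0,1/2]$. Theorem 3 with $c=J(\kappa,p)$ has $u=0$, so $c(s)\le J(\kappa,p)$. We show that no other choice of evaluations does better.

For $0<\kappa'<1$, define $f_{\kappa'}:[0,1]\to[0,1]$ by $f_{\kappa'}(h(p))=J(\kappa',p)$ for $0\le p\le1/2$. Also define the unit vectors

$$k(x)=\bigotimes_{i=1}^Nk(x_i),\qquad k(\pm1)=\big(\sqrt{1-\kappa'},\ \pm\sqrt{\kappa'}\big).$$

We index the coordinates of $k(x)$ by the subsets $S$. The following dimension bound is proved in Supplementary Methods S2 and S3. If $T\subseteq X$ is nonempty and $\|P_Vk(x)\|^2\ge N^{-2}$ for all $x\in T$, then

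$$\log\dim V\ge Nf_{\kappa'}\big(N^{-1}\log|T|\big)-o(N),\tag{13}$$

uniformly in $\kappa'$, $V$ and $T$.

Let $M\le2^{cN}$ with $0\le c<J(\kappa,p)$. By continuity, choose $p_1\in(0,p)$ and $0<\delta<\min(\kappa,1-\kappa)$ such that $J(\kappa',p_1)>c+\delta$ whenever $|\kappa'-\kappa|\le\delta$. Choose $r$ and $\theta$ with

$$h(p_1)<r<s,\qquad\sqrt r+\sqrt{2\theta}<\sqrt s.$$

Write $F(x)=\langle g,\psi(x)\rangle$, where

$$\psi(x)=\bigoplus_\alpha\sqrt{w_\alpha}\,\psi_\alpha(x),\qquad\psi_\alpha(x)=\binom N\alpha^{-1/2}(x_S)_{|S|=\alpha}.$$

Given $V$ of dimension at most $M$, let $V_\alpha$ be its projection onto the coordinates of order $\alpha$. Then $\dim V_\alpha\le M$ and $V\subseteq\bigoplus_\alpha V_\alpha$, so

$$\|P_V\psi(x)\|^2\le\sum_\alpha w_\alpha\|P_{V_\alpha}\psi_\alpha(x)\|^2.$$

Suppose that the left side exceeds $\theta$ and $N$ is large. By (A1), some $\alpha$ with $|\alpha/N-\kappa|\le\delta$ has $\|P_{V_\alpha}\psi_\alpha(x)\|^2\ge\theta/2$. For $\kappa'=\alpha/N$, the order-$\alpha$ component of $k(x)$ is $\sqrt{b_\alpha}\,\psi_\alpha(x)$, with $b_\alpha$ as in (5). Thus

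$$\|P_{V_\alpha}k(x)\|^2\ge\frac{\theta}{2(N+1)}\ge N^{-2}.$$

For a given $\alpha$, fewer than $2^{h(p_1)N}$ states can satisfy this. Otherwise (13) and the monotonicity of $f_{\kappa'}$ would give $cN\ge(c+\delta)N-o(N)$. Hence $n_\theta(X)\le(N+1)2^{h(p_1)N}$.

By Theorem 2, the probability that $F(\hat x)\le-(\sqrt r+\sqrt{2\theta})L_1$ is exponentially small. This threshold falls short of level $s$, which proves the following.

**Theorem 5: exact trade-off for a single scale.** *Let $\nu=\delta_\kappa$ with $0<\kappa<1$. For $0<p\le1/2$, the minimum exponent for level $h(p)$ is*

$$c\big(h(p)\big)=h\!\left(\frac{1-\sqrt{1-16\,\kappa(1-\kappa)\,p(1-p)}}2\right).$$

*With any smaller exponent, every algorithm misses this level by a fixed multiple of $\sqrt N$, except with exponentially small probability.*

## 4 Examples and results

All numbers in this section are computed from the formulas above.

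**Comparison with the estimate for selection and crossover.** The estimate in [2] is $\log\lambda=(2\eta+\sqrt{1-\eta})^{-2}$, where $\eta=\sum_{\beta\ge1}\binom{N/2}\beta\sigma_\beta^2$. Under (A2), $\eta\le\sum_\beta2^{-\beta}w_\beta\to0$, so the estimated base tends to $2$. In contrast, Theorem 4 gives $\lambda<2$ for every spectrum except $\delta_{1/2}$. Indeed, $\nu\{h>c\}\to\nu\{1/2\}$ as $c\uparrow1$.

**Two scales.** Let $\nu=(1-u)\delta_{\kappa_1}+u\delta_{\kappa_2}$, with $0<u<1$ and $h(\kappa_1)<h(\kappa_2)$. Then

$$c_*=\mathrm{median}\{h(\kappa_1),\ u,\ h(\kappa_2)\}.$$

If the second part has small variance, the cost is that of learning the first part. If it has large variance, it is cheapest to learn both. In between, the exponent equals the variance of the second part and does not depend on either order.

**Equal variance at every order.** If $w_\alpha=1/N$ for $1\le\alpha\le N$, then $\nu$ is uniform. Here $c_*=1-2z$, where $z\in(0,1/2)$ solves $h(z)=1-2z$. This gives $c_*\approx0.659$ and $\lambda\approx1.579$.

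Learning this function with vanishing mean square error requires exponent $1$. To see this, take $c<c'<1$ and $M=2^{cN}$. The variance explained by any $M$ evaluations, averaged over states, is at most the sum of the $M$ largest $\sigma_{|S|}^2$. That sum is at most $\nu\{h\le c'\}+o(1)$, which stays below $1$.

**The $K$-th order cost function.** The simulations in [2] use $\sigma_1=\dots=\sigma_K$, with all other variances zero. If $K/N\to\kappa\in(0,1/2)$, then $\nu=\delta_\kappa$ and $c(s)=f_\kappa(s)$.

The gain over random search, in the sense of [2], is $s/c(s)$. By Supplementary Methods S3, $f_\kappa$ is strictly convex, with $f_\kappa(0)=0$ and $f_\kappa'(0)=4\kappa(1-\kappa)$. The optimal gain therefore decreases from $1/(4\kappa(1-\kappa))$ at low levels to $1/h(\kappa)$ at the global minimum. For $\kappa=0.1$, these values are $2.78$ and $2.13$.

**Mutation compared with crossover.** Keep $\nu=\delta_\kappa$ with $0<\kappa<1$ and $\kappa\ne1/2$. Fix two parents at distance $\gamma N$, with $0<\gamma<1$, independently of $F$. Their offspring form a subcube.

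The restriction of $F$ to this subcube has the form (1) in $\gamma N$ variables. Its spectrum is again $\delta_\kappa$, by concentration of the hypergeometric distribution. By Theorem 5, the best algorithm confined to the offspring attains a level $0<s\le\gamma$ with exponent

$$\gamma f_\kappa(s/\gamma)>f_\kappa(s),$$

where the inequality follows from strict convexity. Thus, at equal entropy, varying every coordinate rarely is more efficient than varying some coordinates freely. For $\kappa=0.1$ and $s=\gamma=1/2$, the exponents are $0.5$ for random search, $0.234$ within the offspring, and $0.226$ with mutation.

## 5 Discussion and conclusion

The formula for $\lambda$ balances two uses of a budget $2^{cN}$. The budget is enough to learn the orders with $h(\kappa)<c$. If the other orders carry variance $u$, the learned part narrows the search to about $2^{uN}$ candidates, and the budget must also be enough to try them. Theorem 4 shows that no selection rule, choice of parents or number of generations improves on this balance.

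Three limits of the results should be noted. First, the cost counts evaluations only: the optimal algorithm ranks up to $2^N$ states using its learned model, so no reduction in running time is claimed. Second, (A2) excludes profiles with appreciable variance at bounded orders. If all orders are bounded, interpolation gives exponent zero, but mixtures of bounded and growing orders are not treated. Third, for a general spectrum and a level $s<1$, only the upper bound on cost in Theorem 3 is proved. Whether its optimum over $p$ is always best possible remains open.

In summary, the minimum number of evaluations for an approximate global minimum is $2^{c_*N}$ to leading exponential order, where $c_*$ depends only on how the variance is distributed over the orders. For a single scale, the minimum cost is known at every level, and it is attained by learning from mutants of one state.

# Supplementary Information

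## Supplementary Tables

Table S1: Notation

| Expression | Description |
|---|---|
| $w_\alpha$, $\nu$ | Variance of order $\alpha$, and its limiting distribution over $\alpha/N$ |
| $L_s$ | $\sqrt{2sN\ln2}$; the target cost at level $s$ is $-L_s$ |
| $c(s)$, $\lambda$ | Minimum exponent for level $s$, and $2^{c(1)}$ |
| $G$, $R$ | Learned or revealed part, and the remainder |
| $n_\theta(C)$ | Largest number of predictable states in $C$, defined in (3) |
| $J(\kappa,p)=f_\kappa(h(p))$ | Exponent for learning order $\kappa N$ on mutants of rate $p$ |

## Supplementary Methods

### S1. Proof of the decorrelation estimate (2)

Suppose that $\delta N\le d(x,y)\le(1-\delta)N$ and $0<\alpha<N$. Choose $n=\lceil\delta N\rceil$ disjoint pairs of coordinates. Each pair consists of one coordinate where $x,y$ agree and one where they differ. A set $S$ *splits* a pair if it contains exactly one of its members.

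Exchanging the members of the first split pair is an involution that reverses the sign of $x_Sy_S$. Hence $|\Gamma_\alpha(x,y)|$ is at most the probability that a uniform set of size $\alpha$ splits no pair.

A given pair is split with probability

$$\pi=\frac{2\alpha(N-\alpha)}{N(N-1)}\ge\frac{\min(\alpha,N-\alpha)}N.$$

Two given pairs are both split with probability

$$\frac{4\alpha(\alpha-1)(N-\alpha)(N-\alpha-1)}{N(N-1)(N-2)(N-3)}\le\pi^2\big(1+O(1/N)\big).$$

Chebyshev's inequality for the number of split pairs gives

$$|\Gamma_\alpha(x,y)|\le\frac1{n\pi}+O(1/N)\le\frac1{\delta\min(\alpha,N-\alpha)}+O(1/N).$$

Multiply by $w_\alpha$ and sum over the orders in $Y$, using $|\Gamma_\alpha|\le1$ when $\min(\alpha,N-\alpha)\le k$. By (A2), the upper limit is at most $1/(\delta k)$. Letting $k\to\infty$ proves (2). ∎

### S2. Proof of the dimension bound (13)

Write $f=f_{\kappa'}$. The proof bounds the entropy of one matrix from both sides. The lower bound is the chain-rule argument behind Mrs. Gerber's lemma [12], in the form used for pure states by Hayden, Jozsa and Winter [13]. The upper bound uses the quantum blowing-up idea [14], implemented by polynomial approximation as in [15].

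For a distribution $\mu$ on $X$, put $\rho_\mu=\mathrm E_\mu[k(x)k(x)^{\mathsf T}]$. Let $H(\mu)$ be the Shannon entropy and $H(\rho)=-\mathrm{tr}\,\rho\log\rho$ the von Neumann entropy.

**Lower bound.** We claim that

$$H(\rho_\mu)\ge Nf\big(H(\mu)/N\big).\tag{14}$$

For $N=1$ and $\mu(-1)=p$, the matrix $\rho_\mu$ has trace $1$ and determinant $\kappa'(1-\kappa')q(p)$. Its entropy is therefore $J(\kappa',p)$, and equality holds.

For larger $N$, write

$$\rho_\mu=\sum_{a=\pm1}\mu(x_1=a)\,k(a)k(a)^{\mathsf T}\otimes\rho_a,$$

where $\rho_a$ is the matrix of the conditional distribution of the other coordinates. For any mixture of density matrices, the entropy of the mixture minus the mean entropy of its members cannot increase under a partial trace. This follows from monotonicity of relative entropy [16]. Tracing out coordinates $2,\dots,N$ gives

$$H(\rho_\mu)-\sum_a\mu(x_1=a)H(\rho_a)\ge f\big(H(x_1)\big).$$

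Apply the induction hypothesis to each $\rho_a$. The chain rule for Shannon entropy and the convexity of $f$, proved in S3, then give (14).

**Upper bound.** Put $\ell=\lceil N^{2/3}\rceil$. Let $V^+$ be spanned by the vectors $Ov$, where $v\in V$ and $O$ acts on at most $\ell$ tensor factors. Then

$$\dim V^+\le\binom N\ell4^\ell\dim V=2^{o(N)}\dim V.$$

For $x\in T$, let $A_x$ be the sum over $i$ of the projection $I-k(x_i)k(x_i)^{\mathsf T}$ acting on factor $i$. Its eigenvalues lie in $\{0,\dots,N\}$, and its kernel is spanned by $k(x)$. With the Chebyshev polynomial $\mathsf T_\ell$, define

$$Q(z)=\mathsf T_\ell\!\left(\frac{N+1-2z}{N-1}\right)\Big/\,\mathsf T_\ell\!\left(\frac{N+1}{N-1}\right).$$

Then $Q(0)=1$, and on $[1,N]$ we have

$$|Q|\le2\left(\frac{\sqrt N-1}{\sqrt N+1}\right)^{\ell}\le\zeta,\qquad\zeta=2e^{-2N^{1/6}}.$$

The unit vector $v=P_Vk(x)/\|P_Vk(x)\|$ satisfies $\langle v,k(x)\rangle\ge1/N$. Since $Q$ has degree $\ell$, the vector $Q(A_x)v$ lies in $V^+$. It is within $\zeta$ of $\langle v,k(x)\rangle k(x)$. Hence $k(x)$ is within $N\zeta$ of $V^+$.

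Take $\mu$ uniform on $T$. Then $\rho_\mu$ has weight at most $N^2\zeta^2$ outside $V^+$. Deleting the off-diagonal blocks between $V^+$ and its orthogonal complement cannot decrease entropy. The whole space has dimension $2^N$, so

$$H(\rho_\mu)\le1+\log\dim V^++N^3\zeta^2\le\log\dim V+o(N).$$

Combining this with (14) and $H(\mu)=\log|T|$ proves (13). ∎

### S3. Convexity of $f_\kappa$

Let $a=q(\kappa)\in(0,1]$ and $\Phi(z)=h\big((1-\sqrt{1-z})/2\big)$. Then $f_\kappa(\Phi(z))=\Phi(az)$, so $f_\kappa$ is continuous and increasing, with

$$f_\kappa'(\Phi(z))=a\,\Phi'(az)/\Phi'(z).$$

For $z=1/\cosh^2y$ with $y>0$, differentiation gives $\Phi'(z)=y/(2\ln2\,\tanh y)$. Putting $v=2y$, we obtain

$$\Lambda(z):=-\frac{d\ln\Phi'(z)}{d\ln z}=\frac{\sinh v-v}{v(\cosh v-1)}=\frac{\sum_{j\ge1}\frac1{2j+1}\,\frac{v^{2j}}{(2j)!}}{\sum_{j\ge1}\frac{v^{2j}}{(2j)!}}.$$

The last expression is a weighted mean of $1/(2j+1)$. Its derivative with respect to $\ln v$ is the covariance of $1/(2j+1)$ and $2j$ under the same weights, which is negative. Since $z$ decreases with $v$, the function $\Lambda$ is strictly increasing in $z$. Therefore

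$$\frac{d}{d\ln z}\ln f_\kappa'(\Phi(z))=\Lambda(z)-\Lambda(az)\ge0,$$

with strict inequality when $a<1$. Thus $f_\kappa$ is convex, and strictly convex unless $\kappa=1/2$. Finally, $\Phi'(z)\sim\ln(1/z)/(4\ln2)$ as $z\to0$, which gives $f_\kappa'(0)=a$. ∎
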